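# Horizon-Free Approximation of Per-Stage Costs in Time-Homogeneous Constrained Risk-Sensitive MDPs Under Markov Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite, time-homogeneous constrained Markov decision processes with several multiplicative utilities, optimized over Markov randomized policies. Accuracy is measured per stage, that is, on the growth rates of the utilities. For positive factors and an arbitrary transition law on $m$ states, we show that the set of achievable growth rates converges with the horizon $T$ at rate $T^{-\Omega(1/m)}$. For fixed numbers of states and constraints, this set can be approximated within $\varepsilon$ in time polynomial in the data and $1/\varepsilon$, independently of $T$. For the long-run problem with upper-bound constraints and nonnegative factors, we bound the period of nearly optimal policies and show that approximate feasibility is PSPACE-complete. Additive utilities can be included under a mixing condition. The proofs rest on a scaling theorem for products of nonnegative matrices, which also gives an approximation scheme for their lower spectral radius in fixed dimension.

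## I. INTRODUCTION

We consider constrained Markov decision processes (CMDPs) whose criteria involve expected sums and expected products of stage-wise costs. Kumar, Bhat, Kavitha and Hemachandra [1] formulated this class over Markov policies, and their main concern was the cost of a long horizon. An earlier linear program [2] grows exponentially with the horizon. The bilinear program (BLP) of [1] and the fixed-point method of [3] have size linear in the horizon. However, both rely on random restarts, with no bound on the work needed to approach a global optimum.

Discounting allows the horizon to be truncated [4]. Without discounting, one expects a long horizon to be governed by the growth rates of the utilities. These are well understood for a single criterion [6], and [5] proposes a Lagrangian treatment of a long-run constraint. With several criteria and Markov policies, the difficulty is that growth rates do not average when policies are concatenated. Each criterion may be dominated by its own exponentially rare trajectories, and a Markov policy cannot tell these trajectories apart. Indeed, [1] shows that the problem is a control problem with hidden state variables. For general problems with hidden states, long-run average values cannot be approximated by any algorithm [7].

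We show that this obstruction does not arise for growth rates. For time-homogeneous data and positive factors, all sufficiently long horizons are equivalent up to a per-stage error $\varepsilon$. The threshold is explicit, and it is polynomial in $1/\varepsilon$ for a fixed number of states. No irreducibility, recurrence or Slater condition is needed. Additive terms are covered when the chain mixes uniformly. We also bound the period of nearly optimal policies for long-run upper-bound constraints and determine the complexity of that problem.

The main tool says that a long product of nonnegative matrices can be shortened or lengthened by any factor while the logarithms of its entries are multiplied by nearly the same factor. The closest earlier work is by Colcombet and Daviaud [8], who approximate the asymptotic behaviour of products of min-plus matrices. The corresponding exact problem is undecidable [13]. From [8] we take the plan of decomposing a product to bounded depth, into parts where a path changes class only a few times.

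Their decomposition uses Simon's factorization forests [9], whose height bound is exponential in the dimension $d$. Bounds of polynomial depth have been obtained for other purposes in [14], [15]. We use an induction of depth $d$ on Boolean rank, which gives the right order of the exponent of $1/\varepsilon$. Our estimate is two-sided and allows arbitrarily small action probabilities. Both features are needed for the CMDP of [1].

### Epidemics

In the lock-down model of [1], the state $X_t$ is the number of infected users and the action is a contact rate. Suppose that the planner limits both $\mathbb E\exp(\gamma\sum_tX_t)$ and an exponential moment of the economic loss. The infection-free state is absorbing, so the chain is reducible. For large $\gamma$, the first moment is dominated by rare, persistent outbreaks. From every state, the epidemic ends in one step with positive probability. Hence the mixing condition below holds, and our results apply with or without additive budgets.

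## II. MODEL FORMULATION AND PROBLEM STATEMENT

The MDP has $m$ states, $n$ actions, transition law $Q$ and initial state $s$. A decision rule $\delta$ assigns a distribution $\delta(\cdot|x)$ on actions to each state $x$. A Markov policy is a sequence of decision rules. All policies in this paper are Markov.

For $0\le i\le K$ we are given costs $r_i(x,a,x')\in[-1,1]$ and factors $f_i(x,a,x')\ge0$, which do not depend on time. Put

$$
F^\pi_{T,i}=\mathbb E^\pi_s\prod_{t<T}f_i(X_t,A_t,X_{t+1}),\qquad g^\pi_{T,i}=\frac1T\log F^\pi_{T,i},
$$

$$
u^\pi_{T,i}=\frac1T\,\mathbb E^\pi_s\sum_{t<T}r_i(X_t,A_t,X_{t+1}).
$$

The *performance vector* is $z_T^\pi=(u^\pi_{T,i},g^\pi_{T,i})_{i=0}^K$. Let $\mathcal R_T$ be the set of all performance vectors at horizon $T$. The problem of [1] is

$$
\inf_\pi J_0^\pi\quad\text{subject to}\quad J_i^\pi\le b_i\ \ (1\le i\le K),\qquad J_i^\pi=Tu^\pi_{T,i}+\alpha_ie^{Tg^\pi_{T,i}}. \tag{P}
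$$

For every choice of $\alpha_i$ and $b_i$, this is an optimization over $\mathcal R_T$. We approximate $\mathcal R_T$ in the Hausdorff distance $d_H$ of the maximum norm. An error $\varepsilon$ means $\pm\varepsilon T$ in each additive term and a factor $e^{\pm\varepsilon T}$ in each multiplicative term.

For an infinite policy, let $\hat z^\pi=(\hat u^\pi,\hat g^\pi)$ be the coordinatewise upper limit of $z^\pi_T$. The long-run problem minimizes one coordinate under upper bounds on the others. Its approximate decision form is the following.

> **(G)** Given a vector $b$ and $\varepsilon>0$, accept if some policy has $\hat z^\pi\le b$, and reject if no policy has $\hat z^\pi\le b+\varepsilon$.

Only the additive terms need an assumption on $Q$.

**Assumption (A).** One of the following holds.

- All $r_i$ vanish. In this case we put $N=1$.
- For a given integer $N$ and any $N$ decision rules, any two rows of the resulting $N$-step transition matrix are within total variation distance $1/2$.

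Let $p_{\min}$ be the least positive transition probability, and define

$$
B=1+\log\big((K+2)mn\big)+\log(1/p_{\min})+\max_{f_i(x,a,x')>0}|\log f_i(x,a,x')|.
$$

For rational data, $B$ is at most a constant times the input length.

### A. Comparison and Special Cases

- Taking $r_i=0$ and $f_i=e^{\gamma_ic_i}$ gives undiscounted risk-sensitive CMDPs. Here $Q$ is arbitrary, and the risk factors may have different sizes and signs.
- Zero factors describe forbidden transitions, such as the error states of [1].
- If some state is entered with probability at least $p$ from every state-action pair, then (A) holds with $N=\lceil1/p\rceil$.
- Unlike [1], we do not allow time-dependent costs.

## III. EQUIVALENT MATRIX PROBLEM AND MAIN RESULTS

### A. Equivalent Matrix Problem

Add a *clock* factor $f_{K+1}\equiv e$. For each decision rule and $0\le i\le K+1$, define

$$
A_i(\delta)(x,x')=\sum_a\delta(a|x)\,Q(x'|x,a)\,f_i(x,a,x').
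$$

A finite policy is a word $w=\delta_0\cdots\delta_{T-1}$, and $A_i(w)$ denotes the corresponding product. Row $s$ of $A_i(w)$ sums to $F_{T,i}$. Every row of the clock matrix sums to $e^T$.

The *size* of a rule is

$$
|\delta|=2B+\max\{\log(1/\delta(a|x)):\delta(a|x)>0\}.
$$

The size $|w|$ of a word is the sum of the sizes of its rules. Its *length* is the number of rules.

The *live set* of a word $v$ consists of the pairs $(i,x)$ with $i\le K$ and $A_i(v)(s,x)>0$. A pair of words $(v,w)$, with $w$ of length $\ell\ge1$, is a *certificate* for $(b_0,\dots,b_K)$ if:

1. the live set of $vw$ is contained in that of $v$;
2. for every $(i,x)$ in the live set of $v$, row $x$ of $A_i(w)$ sums to at most $e^{\ell b_i}$.

In that case the ultimately periodic policy $vwww\cdots$ has $\hat g_i\le b_i$ for all $i$.

### B. Main Results

Below, $c$ is a sufficiently large absolute constant and $0<\varepsilon\le1$.

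**Theorem 1 (Horizon reduction).** *Assume (A) and that all factors are positive. Let*

$$
T_\varepsilon=\Big\lceil\big(2^{m^2}(K+1)BN/\varepsilon\big)^{cm}\Big\rceil.
$$

*Then $d_H(\mathcal R_T,\mathcal R_{T'})\le\varepsilon$ for all $T,T'\ge T_\varepsilon$. In particular, $\mathcal R_T$ converges to a compact set at rate $O(T^{-1/(cm)})$.*

**Theorem 2 (Periodic policies).** *Assume (A). Let $D=m$ if all factors are positive, and $D=(2K+3)m$ otherwise. If some policy has $\hat z^\pi\le b$, then some ultimately periodic policy has $\hat z^\pi\le b+\varepsilon$, with preperiod and period at most*

$$
P_\varepsilon=\big(2^{D^2}(K+1)BN/\varepsilon\big)^{cD}.
$$

**Theorem 3 (Algorithms).** *Assume (A) and rational data.*

1. *Fix $m$ and $K$, and let all factors be positive. A finite set within Hausdorff distance $\varepsilon$ of $\mathcal R_T$ can be computed in time polynomial in the length of the data, $N$ and $1/\varepsilon$. Apart from reading $T$, the bound does not depend on $T$.*
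2. *For fixed $m$ and $K$, problem (G) can be solved within the same kind of bound. On acceptance, a policy with $\hat z^\pi\le b+\varepsilon$ is returned.*
3. *When $m$ and $K$ are part of the input, (G) can be solved in polynomial space.*

**Theorem 4 (Lower bounds).** *Let all $r_i$ vanish, and allow zero factors.*

1. *Problem (G) is PSPACE-hard, even for $K=2$ and $\varepsilon=1/2$.*
2. *For each $k\ge1$ there is an instance with $m=3k+6$ and $K=2\lceil\log_2(k+1)\rceil$ with the following property. For every $\varepsilon\in(0,1/2]$, there are ultimately periodic policies with all $\hat g_i\le\varepsilon$, and each has period at least $\varepsilon^{-k}$.*

The *lower spectral radius* of a finite family $\{M_\sigma\}$ of $d\times d$ matrices is

$$
\check\rho=\lim_{\ell\to\infty}\min\|M_{\sigma_1}\cdots M_{\sigma_\ell}\|^{1/\ell}.
$$

For signed integer matrices, no algorithm approximates it [10]. For nonnegative matrices, the method of [11] finds it under additional conditions. Computability alone can be deduced from [8] by grouping the factors into long blocks. We obtain the following bounds.

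**Corollary 1.** *The lower spectral radius of a finite family of nonnegative rational matrices can be approximated within a factor $e^\varepsilon$ in polynomial space. For fixed $d$, this can be done in time polynomial in the input length and $1/\varepsilon$.*

## IV. ALGORITHM

The algorithm replaces the given horizon by a bounded one and searches a finite graph. Its proof is in Section V.

First, Lemma 1 converts the additive terms into multiplicative ones, with a corresponding change of $\varepsilon$. Let $\eta$ be a small constant multiple of the new $\varepsilon$. A *grid rule* uses at most $(K+2)m+1$ actions at each state, with probabilities proportional to integer powers of $1+\eta$. Let $\kappa$ be the constant of Lemma 2, and round sizes up to integers.

**Algorithm 1.**

1. Put $H=\min(T,T_{\varepsilon/2})$ for the finite-horizon problem, or $H=\lceil P_{\varepsilon/4}\rceil$ for (G).
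2. A node records a length $t\le H$, a size at most $(\kappa+2)H$, and matrices whose entries are zero or powers of $1+\eta$. Start from the identity matrices.
3. An arc appends a grid rule, multiplies the matrices and rounds their entries. Find all reachable nodes and keep one word for each.
4. For the finite-horizon problem, return the growth rates at the nodes of length $H$.
5. For (G), accept if two reachable nodes satisfy the certificate conditions for $b+3\varepsilon/4$.

The proof of Theorem 1 turns each word from step 4 into a policy for horizon $T$. When $T/H$ is an integer, the construction is explicit: in Step 3 of the Appendix, every cycle can be repeated $T/H$ times. The resulting policy is piecewise periodic, and the number of pieces and their periods are bounded independently of $T$.

### Complexity comparison

| Method | Dependence on $T$ | Guarantee |
|---|---|---|
| LP of [2] | exponential size | exact formulation with one additive constraint |
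| BLP of [1] | linear size | exact but nonconvex, with no iteration bound |
| Algorithm 1 | none | per-stage error $\varepsilon$, under the hypotheses of Theorem 3 |

The constants in our bounds are very large, and we make no claim of practical efficiency.

## V. PROOF OF THEOREMS

An *array* is a $q$-tuple of matrices over $\mathbb R\cup\{-\infty\}$ that have the same set of finite entries, called the *support*. For $\theta\ge0$, the array $\theta M$ is obtained by multiplying the finite entries by $\theta$. Let $\|M\|$ be the largest absolute value of a finite entry, or $0$ if there is none. If $M$ and $M'$ have equal supports, $\operatorname{dist}(M,M')$ is the largest absolute difference of corresponding finite entries. Otherwise it is infinite.

Consider an alphabet, possibly infinite. Each letter $\sigma$ carries a size $|\sigma|\ge1$ and $q$ nonnegative $d\times d$ matrices with a common zero pattern. For a word $w$, let $|w|$ be its total size, and let $\lambda(w)$ be the array of entrywise logarithms of its $q$ products.

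**Theorem 5 (Scaling).** *Let $B\ge1+\log d$, and suppose that:*

- *(H1) $\|\lambda(\sigma)\|+\log d\le|\sigma|$ for every letter $\sigma$;*
- *(H2) for every letter $\sigma$ and $\theta\ge0$, some letter $\sigma'$ satisfies $\operatorname{dist}(\lambda(\sigma'),\theta\lambda(\sigma))\le(1+\theta)B$.*

*For $0<\varepsilon\le1$ there is $L\le(2^{d^2}qB)^{O(d)}\varepsilon^{-2d}$ such that, for every word $w$ and every $\theta\ge0$, some word $w'$ satisfies*

$$
\operatorname{dist}(\lambda(w'),\theta\lambda(w))\le\varepsilon\theta|w|+(1+\theta)L. \tag{1}
$$

Theorem 5 and Lemmas 1 and 2 are proved in the Appendix.

Decision rules satisfy these hypotheses with $2B$ in place of $B$. For positive factors, take $d=m$ and $q=K+2$. Otherwise combine the $A_i(\delta)$ into one block-diagonal matrix and take $q=1$. Each finite entry $\log A_i(\delta)(x,x')$ is within $B$ of

$$
\max\{\log\delta(a|x):Q(x'|x,a)f_i(x,a,x')>0\}.
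$$

This gives (H1). For (H2), let $\delta'(a|x)$ be proportional to $\delta(a|x)^\theta$ on the support of $\delta(\cdot|x)$. The normalizing constant lies in $[n^{-\theta},n]$, so the distance is at most $(1+\theta)(B+\log n)$.

By (1), every nonzero row has

$$
\big|\log(\text{row sum for }w')-\theta\log(\text{row sum for }w)\big|\le\varepsilon\theta|w|+(1+\theta)(L+\log d). \tag{2}
$$

Applied to the clock, (2) also controls the length of $w'$.

**Removal of additive terms.** Put $\gamma=\varepsilon/(15N^2)$, and replace each $r_i$ by the factor $e^{\gamma r_i}$. By Lemma 1, its growth rate divided by $\gamma$ is within $\varepsilon/3$ of $u^\pi_{T,i}$, for every policy and horizon. It therefore suffices to treat $2K+2$ multiplicative terms with accuracy $\gamma\varepsilon/3$. The stated bounds absorb this change, so we now consider only multiplicative terms.

**Proof of Theorem 1.** Take a policy of horizon $T$ and apply Lemma 2 with $\eta=\varepsilon/4$. This gives a word $w$ with $|w|\le\kappa T$ whose growth rates have moved by at most $\varepsilon/2$.

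Apply Theorem 5 with $\theta=T'/T$ and accuracy $\varepsilon/(8B\kappa)$. The right side of (2) is at most $\Delta$, where

$$
\frac{\Delta}{T'}=\frac{\varepsilon}{8B}+\Big(\frac1T+\frac1{T'}\Big)(L+\log m).
$$

If $T,T'\ge16B(L+\log m)/\varepsilon$, then $\Delta/T'\le\varepsilon/(4B)$. This threshold is at most $T_\varepsilon$.

The length of $w'$ is within $\Delta$ of $T'$. Truncate or extend it to length $T'$. Since all factors lie in $[e^{-B},e^B]$, each $\log F_i$ changes by at most $B\Delta$. The total per-stage error is at most $\varepsilon/2+(1+B)\Delta/T'\le\varepsilon$.

Exchanging $T$ and $T'$ proves the bound. The sets $\mathcal R_T$ are compact and form a Cauchy sequence, so they converge. ∎

**Proof of Theorem 2.** Put $\eta=\varepsilon/6$. Delete all action probabilities below $\eta/n$ and renormalize. Each remaining probability grows by a factor at most $e^{2\eta}$, so now $\hat g\le b+2\eta$. Every rule has size at most $\kappa_0=2B+\log(n/\eta)$.

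Some live set $\mathcal L$ occurs at infinitely many times. Let $w$ be the word between its first occurrence and a much later one, and let $\ell$ be its length. Let $e^{\ell\beta_i}$ be the largest sum of a row $x$ of $A_i(w)$ with $(i,x)\in\mathcal L$, with $\beta_i=-\infty$ if there is no such nonzero row.

These rows have fixed positive weights at the first occurrence. Hence $\beta_i\le b_i+3\eta$ when $\ell$ is large. Also $|\beta_i|\le\kappa_0$ whenever $\beta_i$ is finite.

Take $L$ from Theorem 5 with accuracy $\eta/(4\kappa_0^2)$, and put $H=8\kappa_0(L+\log d)/\eta$. Choose $\ell\ge H$ and scale $w$ by $\theta=H/\ell$. The right side of (2) is then at most $\Delta=\eta H/(2\kappa_0)$.

The new word $w'$ has the same support as $w$. Its length $\ell'$ satisfies $|\ell'-H|\le\Delta\le H/2$. The logarithms of its relevant nonzero row sums are at most

$$
H\beta_i+\Delta\le\ell'\beta_i+(\kappa_0+1)\Delta\le\ell'(b_i+5\eta).
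$$

A shortest word $v$ with live set $\mathcal L$ repeats no live set, so its length is less than $2^D$. Thus $(v,w')$ is a certificate for $b+\varepsilon$, and both lengths are at most $P_\varepsilon$. ∎

**Proof of Theorem 3.** By Carathéodory's theorem, $(K+2)m+1$ actions at each state reproduce all the matrices of any rule. Rounding to a grid rule changes each positive probability by a factor within $e^{\pm\eta}$. Matrix multiplication involves no subtraction, so the rounding in step 3 accumulates to a factor $e^{\pm O(\eta t)}$ over $t$ steps.

For part 1, take any policy of horizon $H$. Apply Carathéodory's theorem, then Lemma 2, and then round. The result is a path in the search graph with growth rates within $O(\eta)$ of the original ones. Conversely, every path represents a policy up to an error $O(\eta)$. Theorem 1 transfers the approximation from $H$ to $T$.

For (G), suppose that $b$ is achievable. The proof of Theorem 2 gives a certificate $(v,w)$ for $b+\varepsilon/4$. Apply Carathéodory's theorem to all its rules. Make the rules of $v$ uniform on their supports. In $w$, delete probabilities below $\eta/n$, renormalize and round. The result is a certificate for $b+\varepsilon/4+3\eta$, so the algorithm accepts. Conversely, acceptance yields a certificate for $b+3\varepsilon/4+O(\eta)\le b+\varepsilon$.

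All exponents stored in nodes and rules have absolute value $O(\kappa H/\eta)$. For fixed $m$ and $K$, the graph therefore has polynomially many nodes and arcs. In general, $\log H$ is polynomial in the input length. Nodes and rules then have descriptions of polynomial length, and arcs can be evaluated in floating-point arithmetic. Savitch's theorem gives polynomial space. ∎

**Proof of Corollary 1.** Use the maximum row sum norm. If no product vanishes, then $\check\rho$ is at least the least positive entry. So $\check\rho=0$ exactly when some product vanishes, and a shortest such product has length less than $2^{d^2}$.

Otherwise, apply Theorem 5 to the matrices $\operatorname{diag}(M_\sigma,e)$. Take $B$ and all sizes equal to $1+\log(d+1)+\max_\sigma\|\lambda(\sigma)\|$. Then (H2) holds with $\sigma'=\sigma$.

Shrink a very long minimizing product as in the proof of Theorem 2. This gives a product of length $\ell\le(2^{d^2}B/\varepsilon)^{O(d)}$ and norm at most $(e^{\varepsilon/2}\check\rho)^\ell$. By submultiplicativity, every product of length $\ell$ has norm at least $\check\rho^{\,\ell}$. The search of Algorithm 1, applied to these letters, gives both bounds. ∎

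**Proof of Theorem 4.** We first embed any family $\{M_\sigma\}$ of nonnegative $d\times d$ matrices in a CMDP. Choose sets $S_\sigma\subseteq\{1,\dots,K\}$, none contained in another. The actions are the letters $\sigma$, and the states are $s,1,\dots,d,y,z$. Below, $1\le i\le K$.

- From $s$, move uniformly to $\{1,\dots,d\}$, with all factors equal to $1$.
- From $x\in\{1,\dots,d\}$ under $\sigma$, move uniformly to $\{1,\dots,d,y\}$. A move to $x'\ne y$ has $f_0=(d+1)M_\sigma(x,x')$ and $f_i=1$. A move to $y$ has $f_0=0$ and $f_i=\mathbf 1\{i\in S_\sigma\}$.
- From $y$ under $\sigma$, move to $z$, with $f_0=0$ and $f_i=\mathbf 1\{i\notin S_\sigma\}$.
- The state $z$ is absorbing, with $f_0=0$ and $f_i=2$.

Suppose some $x\in\{1,\dots,d\}$ uses $\sigma$ with positive probability at time $t\ge1$, and $y$ uses $\sigma'\ne\sigma$ with positive probability at time $t+1$. Then $\hat g_i=\log2$ for $i\in S_\sigma\setminus S_{\sigma'}$.

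Hence the bounds $\hat g_i\le1/2$ force all of $1,\dots,d$ to use a single letter $\sigma_t$ at time $t$. Conversely, any sequence of letters can be played with all $\hat g_i\le0$, by letting $y$ repeat the previous letter. For these policies,

$$
F_{T,0}=d^{-1}\mathbf 1^{\top}M_{\sigma_1}\cdots M_{\sigma_{T-1}}\mathbf 1.
$$

*Part 1.* Universality is PSPACE-complete for nondeterministic automata over two letters in which every state is initial and final [12]. Equivalently, it is PSPACE-complete to decide whether two $0/1$ matrices have a zero product. If they do, $\hat g\le(-1,0,0)$ is achievable. If they do not, $\hat g_1,\hat g_2\le1/2$ implies $\hat g_0\ge0$.

*Part 2.* Use the letters $0,\dots,k$, and let $S_\sigma$ encode the bits of $\sigma$ and their complements. The matrix $M_\sigma$ is block diagonal. For each $1\le j\le k+1$ it has a component on three states $\mathsf W,\mathsf C,\mathsf D$.

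- From $\mathsf C$ there is one arc, of weight $3$. It leads to $\mathsf C$ if $\sigma<j-1$, to $\mathsf D$ if $\sigma=j-1$, and to $\mathsf W$ if $\sigma\ge j$.
- From $\mathsf D$ there is one arc, of weight $1$. It leads to $\mathsf D$ if $\sigma<j$, and to $\mathsf W$ otherwise.
- Row $\mathsf W$ equals row $\mathsf C$ plus a loop of weight $1$ at $\mathsf W$.

Cut a word into *$j$-blocks* after every letter that is at least $j$. Consider a $j$-block of length $\ell$ whose longest $(j-1)$-block has length $\ell^*$. In component $j$, its weight from $\mathsf W$ to $\mathsf W$ lies between $3^{\ell^*}$ and $(1+\ell)3^{\ell^*}$.

If each $j$-block, for $1\le j\le k$, consists of $R$ equally long $(j-1)$-blocks, then $\hat g_0=O((\log R)/R)$. Component $k+1$ grows only linearly on such a word. This proves existence.

Now take an ultimately periodic word with period $p$ and $\hat g_0\le\varepsilon$. The letter $k$ occurs in the period, since otherwise component $k+1$ has growth rate at least $\log3$. Choose a uniformly random position in a period made of whole $k$-blocks, and let $\ell_j$ be the length of its $j$-block. Then $\ell_0=1$ and $\ell_k\le p$.

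The lower bound on block weights gives $\mathbb E[\ell_{j-1}/\ell_j]\le\varepsilon$. By Jensen's inequality,

$$
\log p\ge\sum_{j=1}^k\mathbb E\log\frac{\ell_j}{\ell_{j-1}}\ge k\log\frac1\varepsilon.\qquad∎
$$

## CONCLUSIONS

For time-homogeneous CMDPs with positive multiplicative factors, a bounded horizon determines the per-stage performance of Markov policies at all longer horizons, up to any prescribed error. The same holds with additive terms under uniform mixing. For long-run upper-bound constraints, the period needed for accuracy $\varepsilon$ is polynomial in $1/\varepsilon$. With zero factors and logarithmically many constraints, its exponent must grow at least linearly in the number of states.

Our lower bounds use zero factors, and we do not know whether positive factors permit faster convergence. Additive terms without (A), and errors smaller than the per-stage scale, are not covered.

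## VI. APPENDIX

**Lemma 1.** *Assume (A), and let $S=\sum_{t<T}r_i(X_t,A_t,X_{t+1})$. For every policy and $\gamma>0$,*

$$
0\le\log\mathbb Ee^{\gamma S}-\gamma\,\mathbb ES\le5\gamma^2N^2T.
$$

**Proof.** The left inequality is Jensen's. By (A), the expected remaining cost differs between two states by at most $\sum_{t\ge0}2\cdot2^{-\lfloor t/N\rfloor}=4N$. Given the past, each increment of the Doob martingale of $S$ thus lies in an interval of length at most $2+4N\le6N$. Hoeffding's lemma gives the right inequality. ∎

Very small action probabilities cannot all be deleted, since an exponentially rare trajectory may dominate a utility. The next lemma keeps the ones that matter.

**Lemma 2.** *Let all factors be positive, and let $0<\eta\le1/2$. Put*

$$
R=\frac{6B}{\eta}\log\frac{mn}{\eta},\qquad\kappa=2B+R+6B(K+1).
$$

*For every policy of horizon $T$, there is one of size at most $\kappa T$ whose growth rates differ from it by at most $2\eta$.*

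**Proof.** Call $(t,x,a)$ *rare* if $0<\delta_t(a|x)<e^{-R}$. The *pattern* of a trajectory is the set of rare triples that it uses. For a pattern $P$, let $W(P)=\sum_{(t,x,a)\in P}\log(1/\delta_t(a|x))$. Let $F_i(P)$ be the contribution of trajectories with that pattern to $F_i=F_{T,i}$.

Put $\beta=\eta/(6B)$. A pattern has at most one triple per time, so

$$
\sum_Pe^{-\beta W(P)}\le(1+mne^{-\beta R})^T\le e^{\eta T}.
$$

Hence some pattern $P_i$ satisfies $F_i(P_i)\ge F_i\,e^{-\beta W(P_i)-\eta T}$. On the other hand, $F_i(P_i)\le e^{BT-W(P_i)}$ and $F_i\ge e^{-BT}$. It follows that $W(P_i)\le6BT$, and therefore $F_i(P_i)\ge e^{-2\eta T}F_i$.

Delete every rare triple outside $P_0\cup\dots\cup P_K$ and renormalize. At each state and time, the deleted mass is at most $ne^{-R}\le\eta$. So each $F_i$ grows by a factor at most $e^{2\eta T}$, and it remains at least $F_i(P_i)$. The new size is at most $(2B+R)T+\sum_iW(P_i)\le\kappa T$. ∎

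**Proof of Theorem 5.** Let $\otimes$ be the max-plus product,

$$
(M\otimes M')(x,x')=\max_y\,[M(x,y)+M'(y,x')],
$$

applied to each of the $q$ components. A bar denotes the support of an array or word. We identify Boolean matrices with arrays whose finite entries are zero. Put $\Gamma=2^{d^2}$.

Call a word *$(\varepsilon,L)$-scalable* if (1) can be met for every $\theta\ge0$. We use four facts.

- **(F1)** The distance between two $\otimes$-products is at most the sum of the distances between corresponding factors. Also $\theta(M\otimes M')=\theta M\otimes\theta M'$.
- **(F2)** We have $\operatorname{dist}(\lambda(w_1\cdots w_k),\lambda(w_1)\otimes\dots\otimes\lambda(w_k))\le(k-1)\log d$, because each entry of the ordinary product is a sum of $d^{k-1}$ terms. With (H1), this gives $\|\lambda(w)\|\le|w|$.
- **(F3)** If $L\ge\log d$, a concatenation of at most $k$ words that are $(\varepsilon,L)$-scalable is $(\varepsilon,2kL)$-scalable. To see this, scale each word and use (F1) and (F2).
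- **(F4)** For every word $w$, some word $v$ has $\operatorname{dist}(\lambda(v),\bar w)\le2\Gamma B$. Indeed, a shortest word with support $\bar w$ has fewer than $\Gamma$ letters. Replace each of them using (H2) with $\theta=0$.

The *rank* of a Boolean matrix is the least $\nu$ for which it is a Boolean product $UV$ with inner dimension $\nu$. Equivalently, it is the least number of rectangles whose union is the support. The rank of a word is that of its support. Every subword of consecutive letters has at least the rank of the whole word. Words of rank $0$ satisfy (1) with $w'=w$.

Put $k=\lceil4d\Gamma^3B/\varepsilon\rceil$, $\varepsilon_{d+1}=0$ and $L_{d+1}=2\Gamma B$, and define

$$
\varepsilon_\nu=\varepsilon_{\nu+1}+\frac{4\Gamma^3B}{k},\qquad L_\nu=60\,\Gamma^5qd\,k^2L_{\nu+1}. \tag{3}
$$

We prove by descending induction that all words of rank at least $\nu$ are $(\varepsilon_\nu,L_\nu)$-scalable. The case $\nu=d+1$ is vacuous, and the case $\nu=1$ gives the theorem.

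Fix a word $w$ of rank $\nu\ge1$. By (F4) we may assume $\theta>0$. Write $\varepsilon'=\varepsilon_{\nu+1}$ and $L'=L_{\nu+1}$. Single letters, the empty word and words of rank above $\nu$ are all $(\varepsilon',L')$-scalable.

*Step 1: Reduction to dimension $\nu$.* Repeatedly remove from $w$ a shortest nonempty prefix of rank $\nu$, and call it a *piece*. Each piece is an empty or higher-rank word followed by one letter. The final remainder is empty or has higher rank. If there are fewer than $k$ pieces, (F3) finishes the argument.

Otherwise, number the pieces and choose a residue class modulo $k$ whose pieces have total size at most $|w|/k$. Call these pieces $y_1,\dots,y_p$, and write

$$
w=v_0\,y_1\,v_1\cdots y_p\,v_p.
$$

Then $p\le|w|/k$. Every $v_j$ is $(\varepsilon',4kL')$-scalable by (F3), and $|v_j|\ge k-1\ge k/2$ for $0<j<p$. Define

$$
Z=\lambda(v_0)\otimes\bar y_1\otimes\lambda(v_1)\otimes\dots\otimes\bar y_p\otimes\lambda(v_p).
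$$

By (F1) and (F2),

$$
\operatorname{dist}(\lambda(w),Z)\le(1+2\log d)|w|/k\le2B|w|/k. \tag{4}
$$

Factor $\bar y_j=U_jV_j$ through dimension $\nu$, using the same factorization for equal supports. Put $G_j=V_j\otimes\lambda(v_j)\otimes U_{j+1}$ for $0<j<p$. This is a $\nu\times\nu$ array with $\|G_j\|\le|v_j|$, and

$$
Z=\lambda(v_0)\otimes U_1\otimes G_1\otimes\dots\otimes G_{p-1}\otimes V_p\otimes\lambda(v_p).
$$

*Step 2: Triangular form.* Let $P_j$ be the support of $v_0y_1\cdots v_{j-1}y_j$, and label $j$ by $(\bar y_j,P_j)$. Call an interval $[a,b)$ a *loop* if $a$ and $b$ have the same label. Starting at $1$, jump to the last index with the current label, advance by one, and repeat. This partitions $\{1,\dots,p-1\}$ into at most $\Gamma^2$ loops and at most $\Gamma^2$ single indices.

Fix a nonempty loop $[a,b)$. Let $Y=\bar G_a\cdots\bar G_{b-1}$, and let $X$ be the support of $v_ay_{a+1}\cdots v_{b-1}y_b$. Write $P_a=P'V_a$. Equality of the labels gives $P_aX=P_a$ and $V_aX=YV_a$. Hence

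$$
P_a=P'Y^tV_a\qquad\text{for all }t\ge1.
$$

Since $P_a$ has rank at least $\nu$, every power of $Y$ has rank $\nu$.

Choose $t$ such that $E=Y^t$ is idempotent. We claim that $E$ is a partial order on $\{1,\dots,\nu\}$. It is transitive because $E^2=E$. If $(i,i')\in E$, a path of length $\nu+2$ from $i$ to $i'$ repeats an interior vertex $h$. Thus $E$ is the union of the rectangles

$$
\{i:(i,h)\in E\}\times\{i':(h,i')\in E\},\qquad(h,h)\in E.
$$

Mutually related points $h$ give the same rectangle. Rank $\nu$ therefore forces $E$ to be reflexive and antisymmetric.

In the layered graph of $(\bar G_a\cdots\bar G_{b-1})^t$, choose for each $i$ a path from $i$ to $i$, called *track* $i$. Two tracks cannot meet, by antisymmetry. So the $\nu$ tracks fill every layer. An arc from track $i$ to track $i'$ implies $(i,i')\in E$.

For $a\le j\le b$, let the permutation $\tau_j$ give the positions of the tracks at layer $j$ of the first repetition. Define

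$$
\hat G_j(i,i')=G_j(\tau_j(i),\tau_{j+1}(i')).
$$

Each $\hat G_j$ has finite diagonal and support inside $E$. In any $\otimes$-product of such arrays:

- the diagonal is the sum of the diagonals;
- every path uses at most $\nu-1$ off-diagonal entries.

*Step 3: Scaling short intervals.* Call an interval $I$ *light* if $\sum_{j\in I}|v_j|\le|w|/k$. In each loop, alternately remove a longest light initial interval, possibly empty, and one further index. This divides the loop into at most $k$ light intervals and $k$ single indices.

Fix a nonempty light interval $I=[a',b')$, and put $D_I=\bigotimes_{j\in I}\hat G_j$. To each $j\in[a',b']$ assign the *node*

$$
\big(\bar y_j,\ \tau_j,\ \text{support of }\hat G_{a'}\otimes\dots\otimes\hat G_{j-1}\big).
$$

There are at most $\Gamma^3$ nodes. Regard $j\in I$ as an edge from the node of $j$ to the node of $j+1$. Consider any walk along these edges from the first node to the last. Whatever nonnegative multipliers are placed on its factors $\hat G_j$, their product has the same support as $D_I$. This follows by induction along the walk, using the third component of the node.

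By successively erasing cycles, partition the edges of $I$ into a simple path and simple cycles, each with at most $\Gamma^3$ edges. For a cycle $C$, put

$$
\xi_C=\sum_{j\in C}(\operatorname{diag}\hat G_j,\ |v_j|)\in\mathbb R^{q\nu+1}.
$$

Carathéodory's theorem for cones gives numbers $\mu_C\ge0$, at most $qd+1$ of them nonzero, such that

$$
\sum_C\mu_C\xi_C=\theta\sum_C\xi_C.
$$

Form a new walk as follows. Traverse $I$ in its original order, with multiplier $\theta$ on the edges of the simple path and $0$ on the others. For each $C$ with $\mu_C>0$, choose one visit to a node of $C$. Insert there $\lfloor\mu_C\rfloor$ *full rounds* of $C$ with multiplier $1$, and one round with multiplier $\mu_C-\lfloor\mu_C\rfloor$.

Let $D'_I$ be the resulting product. It has the same support and the same diagonal as $\theta D_I$. The sum of the $|v_j|$ along the new walk, weighted by the multipliers, equals $\theta\sum_{j\in I}|v_j|$. So both arrays have norm at most $\theta|w|/k$, and their off-diagonal entries differ by at most $2\theta|w|/k$.

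In $\theta Z$, replace every $\theta D_I$ by $D'_I$, and call the result $Z'$. Within one loop, a path uses fewer than $d$ off-diagonal entries. There are at most $\Gamma^2$ loops, so

$$
\operatorname{dist}(Z',\theta Z)\le2d\,\Gamma^2\,\theta|w|/k. \tag{5}
$$

*Step 4: Return to a word.* Consecutive edges of each new walk agree on $\bar y_j$ and $\tau_j$ at their common node. Thus the permutations cancel, and adjacent factors $U,V$ recombine into supports $\bar y_j$. Therefore $Z'$ is an alternating product of such supports and arrays $\mu\lambda(v_j)$, with $\sum\mu|v_j|\le\theta|w|$. We replace its factors by words in three ways.

1. A factor from a full round is replaced by $v_j$ itself, with no error. Since $|v_j|\ge k/2$, there are at most $2\theta|w|/k$ of these.

2. Every other factor with $\mu>0$ has $\mu=\theta$ or $\mu<1$. The number of these is at most
$$
2+\Gamma^2+\Gamma^2\big(k+k\Gamma^3(qd+2)\big)\le\Lambda:=6\Gamma^5qdk.
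$$
Replace each by a scaled version of $v_j$, with error at most $\varepsilon'\mu|v_j|+8(1+\theta)kL'$.

3. All remaining factors are Boolean. Each maximal stretch of them is the support of a word. Replace it using (F4), with error at most $2\Gamma B$.

Let $w'$ be the concatenation of these words. If there are $h$ factors of the first two kinds, there are at most $h+1$ Boolean stretches and $2h$ junctions. By (F1) and (F2),

$$
\operatorname{dist}(\lambda(w'),Z')\le\varepsilon'\theta|w|+8(1+\theta)kL'\Lambda+3\Gamma B\Big(\Lambda+1+\frac{2\theta|w|}{k}\Big).
$$

Add (5) and $\theta$ times (4). Since $6\Gamma B+2d\Gamma^2+2B\le4\Gamma^3B$ and $L'\ge2\Gamma B$, we obtain

$$
\operatorname{dist}(\lambda(w'),\theta\lambda(w))\le\Big(\varepsilon'+\frac{4\Gamma^3B}{k}\Big)\theta|w|+10k\Lambda L'(1+\theta).
$$

These are the constants in (3), which completes the induction. Finally, $\varepsilon_1\le\varepsilon$ and

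$$
L_1=2\Gamma B\,(60\Gamma^5qdk^2)^d\le(2^{d^2}qB)^{O(d)}\varepsilon^{-2d}.\qquad∎
$$
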